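\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\RH}{\mathrm{RH}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
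\DeclareMathOperator{\sign}{sign}

\title{Where gradient extremals and talwegs lead: forced connections,
a selection rule, and vector fields on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generic critical point of a function on $\RR^d$ lies on $d$ gradient
extremals, one of which is the talweg when the point is a minimizer. We
determine which connections between critical points these curves are forced
to make. In odd dimension, the gradient extremals through a local minimizer
always lead to a critical point of odd index or to infinity. In even dimension,
a $C^1$-small perturbation breaks them into arbitrarily small pieces on any
given compact set. The same happens to every curve defined by an isotropic,
homogeneous, semialgebraic condition on finitely many derivatives. The
$m$-dimensional analogue of the gradient extremals is forced to make
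connections exactly when $m$ is at least the Radon--Hurwitz number of $d$. We
also prove a parity rule for individual branches and show that, for $d\ge3$, it
is the only obstruction to pairing them. For ferromagnetic energies, the talweg
itself reaches a critical point on the boundary of the basin.
\end{abstract}

\section{Introduction}

Gradient extremals, the curves on which the gradient of a function is an
eigenvector of its Hessian, have long served as a means of walking from a known
minimizer to an unknown saddle point. They are used in this way in chemistry
\cite{BS,HNR,SR,BJ}, in motion planning \cite{FK}, and in the exploration of
dynamical systems \cite{GVBK}.

Their local structure was recently clarified by B\'egout, Bolte, Mariotti and
Silva \cite{BBMS}. At a nondegenerate critical point with simple spectrum,
there are $d$ gradient extremals, tangent to the $d$ eigenvectors. At a
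minimizer the first one is the talweg, the locus of locally minimal slope on
level sets, and almost every nearby gradient trajectory aligns with it. These
authors propose to regard gradient extremals as a skeleton of the landscape.
In this paper we ask how the local pieces of that skeleton fit together. Which
connections between critical points are forced, and would another local
definition of a valley line force more?

Something is known about these curves away from critical points. Their turning
points and bifurcations are studied in \cite{SR,BJ,QIH}, the generic structure
of the closely related height ridges in \cite{Damon}, and their length in
\cite{DK}. Examples show that they may make long detours and need not join all
critical points, see \cite{GVBK} and the references therein; other local saddle
searches may fail as well \cite{LO}. The closest positive result concerns
Newton trajectories, on which the gradient has a direction fixed in advance. A
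regular Newton trajectory can only join critical points whose indices have
opposite parities \cite{Smale,HQ}. We are not aware of a theorem of this kind
for gradient extremals, which involve no preferred direction.

The answer turns out to depend on the arithmetic of the dimension. When $d$ is
odd, a bounded connected component of the gradient extremal set contains as
many critical points of odd index as of even index (Theorem~\ref{th:forced}).
When $d$ is even, nothing is forced: on any compact set, a $C^1$-small
perturbation which leaves the function unchanged near its critical points
reduces the gradient extremals to small pieces. Changing the definition does
not help, since the conclusion holds for every isotropic local rule defining a
curve, whatever the number of derivatives it involves (Theorem~\ref{th:dust}).
Connections can be restored by allowing the gradient to be a sum of $m$
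eigenvectors, which produces sets of dimension $m$. This works exactly when
$m$ is at least the Radon--Hurwitz number of $d$. Thus curves suffice in
dimension $5$, surfaces are needed in dimension $6$, and sets of dimension $9$
are needed in dimension $16$. Theorem~\ref{th:class} gives the complete
classification.

In a second part we follow individual branches of a generic function. If the
$i$th gradient extremal of $p$ continues into the $j$th gradient extremal of
$q$, then $i+j+\ind p+\ind q$ is odd (Theorem~\ref{th:selection}). Conversely,
a connection allowed by this rule can be created along any prescribed path
(Theorem~\ref{th:routes}). Some structure is therefore needed if the talweg
itself is to lead anywhere. We show that ferromagnetic coupling is enough, in
every dimension (Theorem~\ref{th:ferro}).

The positive results rest on degree theory, in the manner of Rabinowitz's
global alternative \cite{Rab}, and on the work of Adams
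\cite{AdamsVF,AdamsJ1,AdamsJ2}. The constructions rest on a form of holonomic
approximation \cite{Gromov,EM}, for which we give a short direct proof. Three
routine lemmas are collected in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Gradient extremals in the large}

\subsection{Preliminaries}

Throughout, $d\ge2$, $S^{d-1}$ is the unit sphere of $\RR^d$, and
$\rho(x)=x/|x|$ for $x\ne0$. We write $\deg(V,D)$ for the Brouwer degree at $0$
of a map $V$ on a bounded open set $D$. If $d$ is an odd multiple of
$2^{4a+b}$, with $0\le b\le3$, its \emph{Radon--Hurwitz number} is
\[
\RH(d)=8a+2^b .
\]
In particular, $\RH(d)=1$ if and only if $d$ is odd.

\begin{assumption}[Standing assumption]\label{ass:morse}
The function $f\colon\RR^d\to\RR$ is $C^\infty$ and its critical points are
nondegenerate.
\end{assumption}

The critical set $\crit f$ is then closed and discrete. The index $\ind p$ of
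$p\in\crit f$ is the number of negative eigenvalues of $\nabla^2f(p)$. For a
bounded set $A$, put
\[
\chi(A)=\sum_{p\in A\cap\crit f}(-1)^{\ind p}.
\]
We often abbreviate $g=\nabla f$ and $H=\nabla^2f$.

\begin{definition}[Extremal sets]
For $1\le m\le d-1$, the \emph{extremal set of order $m$} is the closed set
\[
\E_m(f)=\{x\in\RR^d:\ g(x),H(x)g(x),\dots,H(x)^mg(x)
\text{ are linearly dependent}\}.
\]
Equivalently, $g(x)$ is a sum of at most $m$ eigenvectors of $H(x)$. We call
$\E(f)=\E_1(f)$ the \emph{gradient extremal set}.
\end{definition}

All these sets contain $\crit f$. Let $p$ be a critical point at which the
eigenvalues $\lambda_1<\dots<\lambda_d$ are simple, with unit eigenvectors
$v_1,\dots,v_d$. By \cite[Theorem~2.4]{BBMS}, near $p$ the set $\E(f)$ is the
union of $d$ curves $\Ext_i=\{Hg=\lambda_ig\}$, which meet only at $p$ and are
tangent there to $v_i$. If $p$ is a minimizer, $\Ext_1$ is the talweg
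\cite[Theorem~2.6]{BBMS}. More generally, in the local chart
$x\mapsto(\langle g(x),v_i(x)\rangle)_{i}$ used in \cite{BBMS}, $\E_m(f)$ is
the union of the coordinate subspaces of dimension $m$.

\subsection{Forced connections}

Let $L$ be the canonical line bundle over $\RR\mathrm P^m$. We use the
following classical results.
\begin{itemize}
\item[(T1)] If $m<\RH(d)$, then $S^{d-1}$ carries $m$ continuous orthonormal
tangent vector fields (Hurwitz, Radon, Eckmann; see \cite{AdamsVF}).
\item[(T2)] Suppose that there is a fibrewise map of degree $\pm n$ on each
fibre, with $n\ge1$, between the sphere bundles of two real vector bundles
$E,E'$ of the same rank over a finite complex. Then, for some $e\ge0$, the
sphere bundles of the Whitney multiples $n^eE$ and $n^eE'$ are fibre homotopy
equivalent \cite[Theorem~1.1]{AdamsJ1}.
\item[(T3)] The sphere bundle of $nL$ is stably fibre homotopy trivial if and
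only if $m<\RH(n)$; see \cite[Theorem~7.4]{AdamsVF} and
\cite[Example~6.3]{AdamsJ2}.
\end{itemize}

\begin{theorem}[Balance on bounded components]\label{th:forced}
Let $C$ be a bounded connected component of $\E_m(f)$.\\
{\rm(i)} If $d$ is odd, then $\chi(C)=0$.\\
{\rm(ii)} If $m\ge\RH(d)$, then $\chi(C)$ is even, that is, $C$ contains an
even number of critical points.

In particular, in odd dimension, the component of $\E(f)$ through a local
minimizer is unbounded or contains a critical point of odd index.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:nbhd}, there is a bounded open set $D\supset C$ with
$\partial D\cap\E_m(f)=\emptyset$ and $\deg(g,D)=\chi(C)$. For
$y=(y_0,\dots,y_m)\in S^m$, set
\[
V_y=y_0\,g+y_1\,Hg+\dots+y_m\,H^mg .
\]
None of these fields vanishes on $\partial D$. Since $S^m$ is connected,
$\deg(V_y,D)=\chi(C)$ for all $y$. Taking $y=(-1,0,\dots,0)$ gives
$\chi(C)=(-1)^d\chi(C)$, which proves (i).

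For (ii), identify $S^d$ with $\RR^d\cup\{\infty\}$ and define
$F_y\colon S^d\to S^d$ by
\[
F_y(x)=\frac{V_y(x)}{\dist(x,\partial D)}\quad\text{if }x\in D,
\qquad F_y(x)=\infty\quad\text{otherwise}.
\]
As $|V_y|$ is bounded away from zero near $\partial D$, uniformly in $y$, this
is continuous in $(y,x)$. Near its zeros, $F_y$ is a positive multiple of
$V_y$, so it has degree $\chi(C)$. Moreover $F_{-y}=-F_y$. Hence
$([y],x)\mapsto[y,F_y(x)]$ is a well defined fibrewise map
\[
\RR\mathrm P^m\times S^d\longrightarrow
(S^m\times S^d)\big/\big((y,z)\sim(-y,-z)\big),
\]
of degree $\pm\chi(C)$ on each fibre. Here $z\mapsto-z$ fixes $0$ and $\infty$,
so the target is the sphere bundle of $dL\oplus\RR$. Suppose that
$n=|\chi(C)|$ is odd. By (T2), the sphere bundle of $n^ed\,L$ is stably fibre
homotopy trivial for some $e$. By (T3), $m<\RH(n^ed)=\RH(d)$.
\end{proof}

\begin{remark}[A planar example]
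Item (i) fails for $d=2$. Put $a=(|x|^2-3)/2$ and
\[
h=|x|^2a\,x_2+(2a^2-|x|^2)\,x_1x_2=\sum_{n=2}^6h_n,
\qquad w=\sum_{n=2}^6\frac{h_n}{n-1},
\]
where $h_n$ is homogeneous of degree $n$. By Euler's identity,
$\nabla^2w(x)x=\nabla h(x)$. For $f=\frac12|x|^2+tw$, we thus have
$\det(g,Hg)=t\,(x_1\partial_2h-x_2\partial_1h)+\mathrm O(t^2)$ on compact sets.
On the circle of centre $(1,0)$ and radius $2$, one has $a=x_1$, so the
coefficient of $t$ is $|x|^2x_1^2+(x_1^2-x_2^2)^2>0$. For small $t>0$, the
polynomial $f$ is strongly convex on the disc, its Hessian at the minimizer $0$
has simple spectrum, and no gradient extremal meets the circle.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Breaking the connections}

\subsection{Preliminaries}

\paragraph{Local rules}
Fix $k\ge2$. Let $\PP_k$ be the space of polynomials on $\RR^d$ of degree at
most $k$ without constant term, endowed with any norm. We write
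$\PP_k=\RR^d\oplus\QQ_k$, where the first component is the linear part and
$\QQ_k$ gathers the terms of degree at least $2$. The \emph{jet}
$j_xf\in\PP_k$ is the Taylor polynomial of order $k$ of $f(x+\cdot)-f(x)$. Its
linear part is $\nabla f(x)$.

\begin{definition}[Isotropic local rules]\label{def:rule}
A \emph{rule} is a closed set $\Sigma$, with
$\QQ_k\subset\Sigma\subsetneq\PP_k$, which is invariant under
$P\mapsto c\,P\circ R^{-1}$ for all $c>0$ and $R\in\SO(d)$. It assigns to $f$
the closed set
\[
\Sigma(f)=\{x\in\RR^d: j_xf\in\Sigma\}\supset\crit f .
\]
It is a \emph{curve rule} if it is semialgebraic of codimension at least $d-1$.
\end{definition}

The invariance says that the rule depends neither on the choice of a direct
orthonormal frame nor on the unit in which heights are measured. For a curve
rule and a generic $f$, the set $\Sigma(f)$ has dimension at most one, by
Thom's transversality theorem \cite{GG}. Each $\E_m$ is given by a rule, and
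$\E$ by a curve rule. The points of extremal curvature of planar level lines,
considered as valley floors in \cite{QIH}, give another curve rule. A finite
union of curve rules is again one.

\paragraph{Modifications and scattered sets}
An \emph{$\eps$-modification} of $f$ is a function $\tilde f=f+u$ such that
\[
u\in C_c^\infty(\RR^d\setminus\crit f),\qquad \|u\|_{C^1}<\eps,\qquad
\crit\tilde f=\crit f .
\]
Its support is that of $u$. A modification does not affect the local theory of
\cite{BBMS}. No smallness is required of the second derivatives of $u$.

A compact set is \emph{$\eps$-scattered} if it is the union of finitely many
pairwise disjoint compact sets of diameter less than $\eps$, called its pieces.
A closed subset of an $\eps$-scattered set is $\eps$-scattered. By
Lemma~\ref{lem:scattered}, an $\eps$-scattered set remains so when one adds to
it a sufficiently finely scattered set.

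The next lemma is a variant of the holonomic approximation theorem
\cite{EM}, with control of the first derivatives as in \cite{AG}. The use of
one-dimensional oscillations comes from convex integration \cite{Gromov}; see
also \cite{MT}.

\begin{lemma}[Prescribing higher derivatives off a scattered set]
\label{lem:hol}
Let $U\subset\RR^d$ be open, let $\tau\colon\RR^d\to\QQ_k$ be continuous with
compact support in $U$, and let $\eps>0$. There exists $u\in C_c^\infty(U)$
such that $\|u\|_{C^1}<\eps$ and $|j_xu-\tau(x)|<\eps$ for all $x$ outside an
$\eps$-scattered set.
\end{lemma}

\begin{proof}
Let $n\ge2$ and let $T$ be a continuous field of symmetric $n$-linear forms
with compact support in $U$. We claim that for every $\delta>0$ there is
$u\in C_c^\infty(U)$ such that
\begin{equation}\label{eq:claim}
\|u\|_{C^{n-1}}<\delta,\qquad
|D^nu-T|<\delta\ \text{ outside a $\delta$-scattered set}.
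\end{equation}

Suppose first that $T=a\,\ell^{\otimes n}$, where $a\in C_c^\infty(U)$ and
$\ell$ is a linear form. Choose linearly independent forms
$\ell_1,\dots,\ell_d$, all so close to $\ell$ that
\begin{equation}\label{eq:forms}
2^d\,\|a\|_\infty\,|\ell_i^{\otimes n}-\ell^{\otimes n}|<\frac{\delta}{4d}.
\end{equation}
Let $c(t)=\cos(t-n\pi/2)$, so that $c^{(n)}=\cos$. Starting from $a_1=a$,
define successively, for $i=1,\dots,d$,
\[
u_i=h_i^n\,a_i\,c(\ell_i/h_i),\qquad
a_{i+1}=a_i\,\big(1-\cos(\ell_i/h_i)\big),
\]
where $h_i>0$ is chosen once $a_i$ is known. By Leibniz's formula, for $h_i$
small enough,
\begin{equation}\label{eq:osc}
\|u_i\|_{C^{n-1}}<\frac\delta d,\qquad
\big\|D^nu_i-(a_i-a_{i+1})\,\ell_i^{\otimes n}\big\|_\infty<\frac{\delta}{4d}.
\end{equation}
The forms being already fixed, we may also take the $h_i$ so small that the
hyperplanes $\{\ell_i\in2\pi h_i\mathbb Z\}$, $1\le i\le d$, cut $\RR^d$ into
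cells of diameter less than $\delta$. Put $u=u_1+\dots+u_d$. Since
$\|a_i-a_{i+1}\|_\infty\le\|a_i\|_\infty\le2^{i-1}\|a\|_\infty$, summing
\eqref{eq:osc} and using \eqref{eq:forms} gives
\[
\big\|D^nu-(a-a_{d+1})\,\ell^{\otimes n}\big\|_\infty<\delta/2 .
\]
Now $a_{d+1}=a\prod_i(1-\cos(\ell_i/h_i))$ vanishes on all the hyperplanes. The
compact set $\{|a_{d+1}\ell^{\otimes n}|\ge\delta/2\}$ is therefore
$\delta$-scattered, its pieces being its intersections with the cells. This
proves \eqref{eq:claim} in the special case.

The powers $\ell^{\otimes n}$ span the symmetric $n$-linear forms, so a general
$T$ is a uniform limit of finite sums of fields $a\,\ell^{\otimes n}$. Fix such
a sum within $\delta/2$ of $T$ and treat its terms one after the other. Choose
each tolerance so small that the tolerances add up to less than $\delta/2$ and
that the union of the exceptional sets stays $\delta$-scattered
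(Lemma~\ref{lem:scattered}). Adding the resulting functions yields
\eqref{eq:claim}.

Finally, write $\tau(x)(y)=\sum_{n=2}^k\tau_n(x)(y,\dots,y)/n!$. For
$n=2,\dots,k$ in this order, let $w_n$ be given by \eqref{eq:claim} for
$T_n=\tau_n-D^n(w_2+\dots+w_{n-1})$, with a tolerance $\delta_n$ so small that
the union of the exceptional sets stays $\eps$-scattered. The function
$u=w_2+\dots+w_k$ satisfies $\|u\|_{C^1}<\sum_n\delta_n$ and, outside this
union,
\[
|D^nu-\tau_n|\le|D^nw_n-T_n|+\sum_{l>n}|D^nw_l|<\sum_{l\ge n}\delta_l .
\]
Taking the $\delta_n$ small enough concludes the proof.
\end{proof}

\begin{proposition}[From jets to functions]\label{prop:real}
Let $\Sigma$ be a rule, $X$ a compact set, and $U$ a bounded open set with
$\overline U\cap\crit f=\emptyset$. Let $\tau\colon\RR^d\to\QQ_k$ be continuous
with compact support in $U$, and suppose that $j_xf+\tau(x)\notin\Sigma$ for
all $x\in X$. Then, for every $\eps>0$, there is an $\eps$-modification
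$\tilde f$, supported in $U$, such that $\Sigma(\tilde f)\cap X$ is
$\eps$-scattered.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:hol} with a tolerance smaller than $\eps$, than
$\min_{\overline U}|\nabla f|$, and than the distance from the compact set
$\{j_xf+\tau(x):x\in X\}$ to $\Sigma$.
\end{proof}

Call \emph{formal solution} on $X$ a continuous map
$\sigma\colon X\to\PP_k\setminus\Sigma$ such that $\sigma(x)$ has linear part
$\nabla f(x)$. If one exists, Proposition~\ref{prop:real} applies with any
sufficiently small neighborhood $U$ of $X$. Indeed, it suffices to extend
$\tau(x)=\sigma(x)-j_xf$ by Tietze's theorem and a cutoff.

\subsection{The even-dimensional case}

\begin{theorem}[No isotropic curve connects in even dimension]\label{th:dust}
Suppose that one of the following holds:\\
{\rm(a)} $d$ is even and $\Sigma$ is any curve rule;\\
{\rm(b)} $m<\RH(d)$ and $\Sigma$ is the rule defining $\E_m$.\\
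Then, for every compact set $K$ and every $\eps>0$, there is an
$\eps$-modification $\tilde f$, supported within distance $2\eps$ of $K$, such
that every connected component of $\Sigma(\tilde f)$ meeting $K$ has diameter
less than $\eps$.
\end{theorem}

\begin{proof}
We first construct a continuous map
\begin{equation}\label{eq:section}
s\colon S^{d-1}\to\PP_k\setminus\Sigma
\quad\text{such that $s(v)$ has linear part $v$.}
\end{equation}

In case (b), let $e_0(v)=v$ and let $e_1(v),\dots,e_m(v)$ be given by (T1). The
symmetric matrix $M(v)=\sum_{i=0}^{m-1}(e_ie_{i+1}^\top+e_{i+1}e_i^\top)$
satisfies $M^iv\in e_i+\mathrm{span}(e_0,\dots,e_{i-1})$ for $i\le m$. Hence
$v,Mv,\dots,M^mv$ are independent, and
$s(v)(y)=\langle v,y\rangle+\frac12\langle M(v)y,y\rangle$ is suitable.

In case (a), set $\Sigma_v=\{Q\in\QQ_k:(v,Q)\in\Sigma\}$. By invariance, the
sets $\Sigma_v$ with $v\ne0$ are linearly isomorphic to one another. Each of
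them therefore has codimension at least $d-1$ in $\QQ_k$; for the dimension of
semialgebraic sets, see \cite{BCR}. Identify $\RR^d$ with $\CC^{d/2}$. The
rotations $v\mapsto e^{\mathrm i\theta}v$ act linearly on $\QQ_k$. This space
splits into lines on which the action is trivial and planes, identified with
$\CC$, on which it is the multiplication by $e^{\mathrm il\theta}$ for some
integer $l\ge1$. Let $W$ be the real vector space of maps
$q\colon S^{d-1}\to\QQ_k$ whose component on each line is constant, and whose
component on each plane has the form $\sum_jc_jv_j^{\,l}$ with $c_j\in\CC$,
the $v_j$ being the complex coordinates of $v$. Then $W$ is finite dimensional,
its elements commute with the circle action, and the evaluation $q\mapsto q(v)$
maps $W$ onto $\QQ_k$ for each $v\in S^{d-1}$. Consider the semialgebraic set
\[
Z=\{(v,q)\in S^{d-1}\times W:\ q(v)\in\Sigma_v\}.
\]
Its fibre over each $v$ has codimension at least $d-1$ in $W$, so
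$\dim Z\le\dim W$. On the other hand, $(v,q)\in Z$ implies
$(e^{\mathrm i\theta}v,q)\in Z$ for all $\theta$. Every nonempty fibre of the
projection $Z\to W$ thus contains a circle, and the image of this projection
has dimension less than $\dim W$. For $q$ outside the image, $s(v)=(v,q(v))$
satisfies \eqref{eq:section}.

Now let $K'=\{x:\dist(x,K)\le\eps\}$. Let $B$ be a union of disjoint closed
balls of diameter less than $\eps$, centred at the critical points lying in
$K'$, and put $X=K'\setminus\operatorname{int}B$. The map
$\sigma=|g|\,s(\rho(g))$ is a formal solution on $X$. Apply
Proposition~\ref{prop:real} with a sufficiently small tolerance. By
Lemma~\ref{lem:scattered}, the set $B\cup(\Sigma(\tilde f)\cap X)$ is then
$\eps$-scattered, and so is its closed subset $\Sigma(\tilde f)\cap K'$. A
piece of the latter which meets $K$ lies in the interior of $K'$. It is
therefore open and closed in $\Sigma(\tilde f)$, and contains every component
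that it meets.
\end{proof}

\begin{remark}
(a) (Stability) By Lemma~\ref{lem:scattered}, the conclusion persists for all
functions sufficiently $C^k$-close to $\tilde f$ on $K'$. The failure therefore
occurs for polynomials, and no genericity assumption removes it.\\
(b) (Isotropy is essential) Fix a unit vector $e$, and let $C$ be a bounded
component of the Newton trajectory $\{x:g(x)\in\RR e\}$. With $D$ given by
Lemma~\ref{lem:nbhd}, the homotopy $(1-t)g+te$ shows that $\chi(C)=0$, in every
dimension.
\end{remark}

\subsection{Which sets of critical points can be isolated}

Say that a finite set $A\subset\crit f$ \emph{can be isolated} for a rule
$\Sigma$ if, for every $\eps>0$, there is an $\eps$-modification $\tilde f$
such that the components of $\Sigma(\tilde f)$ meeting $A$ are bounded and
contain no critical point outside $A$.

\begin{theorem}[Classification]\label{th:class}
Let $A\subset\crit f$ be finite and nonempty.\\
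{\rm(i) (Arbitrary rules)} If $\chi(A)=0$, or if $d$ and $\chi(A)$ are both
even, then $A$ can be isolated for every rule.\\
{\rm(ii) (Extremal sets)} The set $A$ can be isolated for $\E_m$ if and only if
\[
\chi(A)\in
\begin{cases}
\{0\}&\text{when $d$ is odd},\\
2\mathbb Z&\text{when $d$ is even and }m\ge\RH(d),\\
\mathbb Z&\text{when }m<\RH(d).
\end{cases}
\]
\end{theorem}

\begin{proof}
Let us prove (i). Thickening a smooth arc which passes through $A$ and avoids
the other critical points, we obtain an orientation preserving embedding
$\psi$ of the ball $\{|z|\le2\}$ such that $A\subset\psi(\{|z|<1\})$ and the
image of $\psi$ contains no other critical point. Put
$X=\psi(\{1\le|z|\le2\})$. This shell deformation retracts onto its inner
sphere, on which $\rho\circ g$ has degree $\chi(A)$.

We claim that there is a continuous $R\colon X\to\SO(d)$ with
$R(x)e=\rho(g(x))$, where $e$ is a fixed unit vector. The map $R\mapsto Re$ is
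a fibre bundle $\SO(d)\to S^{d-1}$. By homotopy lifting and Hopf's degree
theorem, it suffices to lift one self-map of $S^{d-1}$ of degree $\chi(A)$. If
$\chi(A)=0$, take a constant map. If $d$ is even, consider
\[
v\longmapsto(I-2vv^\top)(I-2ee^\top)\,e=2\langle v,e\rangle v-e ,
\]
which lifts by construction. The preimages of $e$ are $\pm e$. The differential
at $e$ is twice the identity, and the map is invariant under $v\mapsto-v$,
which preserves orientation. Its degree is thus $2$. Precomposing with
self-maps of the sphere gives all even degrees, and proves the claim.

Since $\QQ_k\subset\Sigma\ne\PP_k$, invariance provides $P_0\notin\Sigma$ with
linear part $e$. Then $\sigma(x)=|g(x)|\,P_0\circ R(x)^{-1}$ is a formal
solution on $X$. Apply Proposition~\ref{prop:real} with a tolerance smaller
than $\eps$ and than the distance between the two boundary spheres of $X$. No
piece of $\Sigma(\tilde f)\cap X$ meets both spheres. The union of
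$\Sigma(\tilde f)\cap\psi(\{|z|\le1\})$ and of the pieces meeting the inner
sphere is therefore compact and open in $\Sigma(\tilde f)$. Its critical points
are exactly those of $A$, which proves (i).

In (ii), sufficiency follows from (i) and from Theorem~\ref{th:dust}(b) with
$K=A$ and $\eps$ small. For necessity, apply Theorem~\ref{th:forced} to each
component of $\E_m(\tilde f)$ meeting $A$, and add the results.
\end{proof}

Thus no curve rule does better than gradient extremals, in any dimension: a set
which can be isolated for $\E$ can be isolated for every curve rule. For
periodic functions, the alternative of escaping to infinity disappears.

\begin{corollary}[Periodic landscapes]
Let $\TT^d=\RR^d/\mathbb Z^d$ and $1\le m\le d-1$. The following are
equivalent:\\
{\rm(i)} for every smooth Morse function $f$ on $\TT^d$, each critical point
lies in the same component of $\E_m(f)$ as some other critical point;\\
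{\rm(ii)} $m\ge\RH(d)$.\\
If $d$ is odd, the component of $\E(f)$ through a local minimizer always
contains a critical point of odd index.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:nbhd} holds on $\TT^d$ with the same proof. Embed
$\TT^d\times\RR$ as an open subset of $\RR^{d+1}$. In the proof of
Theorem~\ref{th:forced}, replace $D$ by $D\times(-1,1)$ and $V_y(x)$ by
$(V_y(x),t)$. The bundle $dL\oplus\RR$ becomes $dL\oplus\RR^2$ and the rest is
unchanged. So that theorem holds for every component on $\TT^d$, which gives
(ii)$\Rightarrow$(i) and the last assertion. If $m<\RH(d)$, apply
Theorem~\ref{th:dust} to a periodic Morse function, with $K$ a single critical
point and $\eps$ small, and extend the perturbation periodically.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Following the talweg}

\subsection{A selection rule in the generic case}

Outside $\crit f$, the set $\E(f)$ is the zero set of
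\[
\xi=Hg-\lambda g\in g^\perp,\qquad\text{where }
\lambda=\langle Hg,g\rangle/|g|^2 .
\]
Differentiating $\langle\xi,g\rangle=0$ shows that, at a zero $x$ of $\xi$, the
map $D\xi(x)$ takes its values in $g(x)^\perp$.

\begin{definition}[Regular functions]
The function $f$ is \emph{regular} if its Hessian has simple spectrum at each
critical point and $D\xi(x)$ maps onto $g(x)^\perp$ at each zero $x$ of $\xi$.
\end{definition}

The second condition means that $x\mapsto(g(x),H(x))$ is transverse to the
submanifold $\{g\ne0,\ Hg\in\RR g\}$, so regular functions are generic
\cite{GG}. For such a function, $\E(f)\setminus\crit f$ is a one-dimensional
submanifold, closed in $\RR^d\setminus\crit f$. Near a critical point $p$ it
consists of $2d$ \emph{half-branches}. To the two halves of $\Ext_i$ we give
the \emph{label} $i$ and the \emph{sign}
\[
(-1)^{\ind p+i-1}.
\]
The component of $\E(f)\setminus\crit f$ containing a half-branch is a line,
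properly embedded in $\RR^d\setminus\crit f$. Its other end either tends to
infinity or is a second half-branch. In the latter case we say that the two
half-branches are \emph{joined}. Along the way, the position of $\lambda$ in
the spectrum may change, and the continuation of a talweg need not remain a
locus of minimal slope.

\begin{theorem}[Selection rule]\label{th:selection}
If $f$ is regular, joined half-branches have opposite signs. In other words, if
a half-branch of label $i$ at $p$ is joined to one of label $j$ at $q$, then
$i+j+\ind p+\ind q$ is odd.
\end{theorem}

\begin{proof}
Call a nonzero tangent vector $t\in\ker D\xi(x)$ \emph{positive} if
\begin{equation}\label{eq:orient}
\det(t,w_2,\dots,w_d)\,
\det\big(\rho(g),D\xi\,w_2,\dots,D\xi\,w_d\big)>0
\end{equation}
whenever $(t,w_2,\dots,w_d)$ is a basis. By regularity the product is nonzero,
and its sign does not depend on the $w_l$. This orients
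$\E(f)\setminus\crit f$ continuously.

Let $x\to p$ along a half-branch of label $i$, and let $t$ be the unit tangent
pointing away from $p$. Let $\lambda_l,v_l$ be the eigenvalues and unit
eigenvectors of $H(p)$, with $v_i$ chosen so that $t\to v_i$. Then
$\rho(g)\to\sign(\lambda_i)v_i$ and $\lambda(x)\to\lambda_i$. Modulo $\RR g$,
which does not affect \eqref{eq:orient}, we have
\[
D\xi(x)\,v_l\equiv\big(D^3f(x)\,g+H^2-\lambda H\big)v_l
\longrightarrow\lambda_l(\lambda_l-\lambda_i)\,v_l .
\]
Take for $w_2,\dots,w_d$ the vectors $v_l$ with $l\ne i$. The left-hand side of
\eqref{eq:orient} tends to
\[
\sign(\lambda_i)\prod_{l\ne i}\lambda_l(\lambda_l-\lambda_i),
\]
whose sign is $(-1)^{\ind p}(-1)^{i-1}$. So the orientation points away from
the critical point exactly on the half-branches of sign $+1$. An oriented line
leaves one of its ends and approaches the other, whence the result.
\end{proof}

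In odd dimension, a minimizer has $d+1$ half-branches of sign $+1$ and $d-1$ of
sign $-1$. At least two of them therefore never return to it, in agreement with
Theorem~\ref{th:forced}(i).

\subsection{Sharpness of the selection rule}

A \emph{route} is a smooth line, properly embedded in $\RR^d\setminus\crit f$,
whose two ends coincide with two half-branches of opposite signs. For $d\ge3$,
general position shows that any finite family of disjoint pairs of
half-branches of opposite signs can be linked by pairwise disjoint routes.

\begin{theorem}[Every allowed connection occurs]\label{th:routes}
Let $f$ be regular, let $\Gamma_1,\dots,\Gamma_N$ be pairwise disjoint routes,
and let $\eps>0$. There is a regular $\eps$-modification $\tilde f$ for which,
for each $n$, the two half-branches of $\Gamma_n$ are joined by a gradient
extremal lying within distance $\eps$ of $\Gamma_n$.
\end{theorem}

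\begin{proof}
The construction takes place in a thin tube around a compact part of each
route, disjoint from the other routes and tubes. It thus suffices to describe
it for one route $\Gamma$. Parametrize $\Gamma$ by $s\in\RR$, so that the parts
$s<-1/2$ and $s>1/2$ lie on the two half-branches. Choose positively oriented
tubular coordinates
\[
(s,z)\in[-3,3]\times\{z\in\RR^{d-1}:|z|\le3\},
\]
in which $\Gamma$ is the axis $z=0$. Take the tube so thin that it lies within
distance $\eps$ of $\Gamma$, contains no critical point, and meets $\E(f)$ only
along the axis where $|s|\ge1$. On the tube, choose a smooth frame of $g^\perp$
which forms a positive basis when preceded by $g$. In this frame, $\xi$ is a
map with values in $\RR^{d-1}$.

For $|s|\ge1$, the only zero of $\xi(s,\cdot)$ is $z=0$, and $D_z\xi(s,0)$ is
invertible. By \eqref{eq:orient}, its determinant is positive exactly when
$\partial_s$ is a positive tangent vector. Now $\partial_s$ points away from
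the critical point at one end and towards it at the other, and the
half-branches have opposite signs. Hence $\det D_z\xi(-1,0)$ and
$\det D_z\xi(1,0)$ have the same sign. On the shell $\{1\le|z|\le2\}$, each of
the maps $\xi(\pm1,\cdot)$ is homotopic to its linearization through the
nonvanishing maps $\xi(\pm1,tz)/t$. They are thus homotopic to each other among
nonvanishing maps. Consequently, on
\[
X=[-3,3]\times\{1\le|z|\le2\},
\]
there is a continuous nowhere vanishing field $\zeta\in g^\perp$ equal to $\xi$
for $|s|\ge1$. Viewing $\zeta$ and $\xi$ as vectors of $\RR^d$, define on $X$
the symmetric matrix
\[
T=\frac{(\zeta-\xi)\,g^\top+g\,(\zeta-\xi)^\top}{|g|^2}.
\]
Then $(H+T)g=\lambda g+\zeta\notin\RR g$. Since $T=0$ for $|s|\ge1$, it extends
to a continuous field of symmetric matrices with compact support in
$U=\{|s|<2,\ |z|<3\}$.

Let $\eta<\eps$ be smaller than the distance between the cylinders $\{|z|=1\}$
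and $\{|z|=2\}$. Proposition~\ref{prop:real} gives an $\eta$-modification
$\tilde f$, supported in $U$, such that $\E(\tilde f)\cap X$ is
$\eta$-scattered. By Lemmas~\ref{lem:scattered} and~\ref{lem:reg}, we may
assume that $\tilde f$ is regular.

Follow the first half-branch in $\E(\tilde f)$. It runs along $\Gamma$ and
enters the compact set $Y=[-3,3]\times\{|z|\le2\}$ at $(-3,0)$. Being properly
embedded, it meets $\partial Y$ again. The first such point is not on
$\{|z|=2\}$, since $\E(\tilde f)\cap X$ would then contain an arc joining the
two cylinders. It therefore lies on an end face, near which $\tilde f=f$, so it
is $(\pm3,0)$. By injectivity it is $(3,0)$. From there the curve follows
$\Gamma$ to the second half-branch.
\end{proof}

\begin{remark}[The talweg may lead anywhere]
Every critical point has half-branches of both signs. For $d\ge3$, either half
of the talweg of a minimizer can thus be sent to any prescribed critical point,
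for instance to another minimizer without meeting any saddle. Both halves can
also be sent back to their own minimizer along $\Ext_2$. In odd dimension, the
connection of Theorem~\ref{th:forced} is then made by other gradient extremals.
\end{remark}

\subsection{Ferromagnetic energies}

We end with a class of functions for which the talweg does find the boundary of
its basin.

\begin{assumption}[Ferromagnetic coupling]\label{ass:ferro}
The function $f$ is coercive, and $\partial_{ij}f\le-c_{ij}$ on $\RR^d$ for all
$i\ne j$, where the constants $c_{ij}=c_{ji}\ge0$ are such that the graph with
edges $\{ij:c_{ij}>0\}$ is connected.
\end{assumption}

Discrete Allen--Cahn energies
$\sum_iW_i(x_i)+\frac12\sum_{i<j}c_{ij}(x_i-x_j)^2$, with coercive $W_i$, are
the typical examples. By the Perron--Frobenius theorem, the least eigenvalue
$\lambda_1(x)$ of $H(x)$ is simple for every $x$. It has a unit eigenvector
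$v_1(x)$ with positive entries, which depends smoothly on $x$. The talwegs of
all minimizers are therefore part of one globally defined set
$\Ext_1=\{x:g(x)\in\RR v_1(x)\}$.

We order $\RR^d$ coordinatewise and denote the gradient flow by $\Phi_t$. The
flow is cooperative, hence order preserving \cite{Smith}. The proof below
combines order and degree arguments, in the spirit of \cite{DH}.

\begin{theorem}[The talweg reaches the boundary of the basin]\label{th:ferro}
Under Assumption~\ref{ass:ferro}, let $x^*$ be a local minimizer which is not
the only critical point. There is a compact connected set $C\subset\Ext_1$
which contains $x^*$ and a critical point of odd index, and which lies in the
closure of the basin of attraction of $x^*$. If $f$ is regular, $C$ is the arc
obtained by following one of the two halves of the talweg of $x^*$.
\end{theorem}

\begin{proof}
Replacing $f$ by $f(-\,\cdot)$ if necessary, we may assume that there is a
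critical point $b$ with $b\not\le x^*$. Let $\Omega$ be the open set where all
entries of $g$ are positive.

Let $x\in\Omega$ and $x(t)=\Phi_t(x)$. The vector $g(x(t))$ solves the
cooperative linear system $\dot g=-Hg$, so its entries stay positive. Hence
$x(t)$ decreases and, by coercivity, converges to a critical point $p$. As
$x(t)\ge p$, we have $\langle x(t)-p,v_1(p)\rangle\ge c\,|x(t)-p|$ for some
$c>0$. Then
\[
0<\langle g(x(t)),v_1(p)\rangle
=\lambda_1(p)\,\langle x(t)-p,v_1(p)\rangle+\mathrm o(|x(t)-p|)
\]
forces $\lambda_1(p)\ge0$, so $p$ is a local minimizer by nondegeneracy. Thus
$\Omega$ is covered by the basins of the local minimizers, which are open and
disjoint. Its part $\Omega^*$ in the basin of $x^*$ is open and closed in
$\Omega$.

Let us show that $\Omega^*$ is bounded. If $x\in\Omega^*$, then $x\ge x^*$.
Moreover $x\ge b$ is impossible, as it would give $x^*\ge b$ in the limit. So
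$x_i<b_i$ for at least one $i$. For every $i$, integrating the bounds on
$\partial_{ij}f$ gives
\[
0<\partial_if(x)\le\partial_if\big(x^*+(x_i-x_i^*)e_i\big)
-\sum_{j\ne i}c_{ij}\,(x_j-x^*_j),
\]
where $(e_i)$ is the canonical basis. An upper bound on $x_i$ therefore yields
one on each neighboring coordinate. Since the graph is connected, $\Omega^*$ is
bounded.

Consider the closed set $Z=\{x:g(x)=tv_1(x)\text{ for some }t\ge0\}$, and note
that $Z\setminus\crit f\subset\Omega$. Near a critical point $p$, the implicit
function theorem applied to $g(x)=tv_1(x)$ shows that $Z$ is a single arc
issuing from $p$. With $p$ removed, this arc is connected, so it is contained
in $\Omega^*$ or disjoint from it. It follows that the compact set
$\overline{Z\cap\Omega^*}$ is open in $Z$ and contains $x^*$. It therefore
contains the component $C$ of $x^*$ in $Z$.

Let $D$ be given by Lemma~\ref{lem:nbhd} for $Z$ and $C$. The homotopy
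$(1-t)g-tv_1$ does not vanish on $\partial D$, and $v_1$ has no zero. Hence
$\chi(C)=\deg(-v_1,D)=0$, and $C$ contains a critical point of odd index.

Finally, an eigenvector with positive entries is a multiple of $v_1$. Thus
$Z\setminus\crit f=\E(f)\cap\Omega$, and this set is open and closed in
$\E(f)\setminus\crit f$. If $f$ is regular, it contains exactly one half-branch
at each critical point, and that half-branch has label $1$. The bounded
component $C$ is then the closure of the line issuing from this half-branch at
$x^*$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Appendix}

\begin{lemma}[Neighborhoods of bounded components]\label{lem:nbhd}
Let $E$ be a closed set containing $\crit f$, and let $C$ be a bounded
component of $E$. There is a bounded open set $D\supset C$ such that
$\partial D\cap E=\emptyset$ and $D\cap\crit f=C\cap\crit f$. In particular,
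$\deg(g,D)=\chi(C)$.
\end{lemma}

\begin{proof}
Let $N$ be a compact neighborhood of $C$ containing no critical point outside
$C$. Then $C$ is a component of the compact space $E\cap N$, hence the
intersection of the open and closed subsets of $E\cap N$ which contain it. By
compactness, one such subset $F$ is disjoint from $\partial N$. The set $F$ is
compact and $E\setminus F$ is closed, so a sufficiently small metric
neighborhood $D$ of $F$ is suitable. The local degree of $g$ at a critical
point $p$ is $(-1)^{\ind p}$.
\end{proof}

\begin{lemma}[Stability of scattered sets]\label{lem:scattered}
{\rm(i)} If $B$ is $\eps$-scattered, there is $\eta>0$ such that $B\cup B'$ is
$\eps$-scattered for every $\eta$-scattered set $B'$.\\
{\rm(ii)} If $X$ is compact and $\Sigma(f)\cap X$ is $\eps$-scattered, then so
is $\Sigma(h)\cap X$ for every $h$ sufficiently $C^k$-close to $f$ on $X$.
\end{lemma}

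\begin{proof}
Choose $\eta<\eps$ so that the closed $\eta$-neighborhoods of the pieces of $B$
are disjoint and have diameter less than $\eps$. A piece of $B'$ meets at most
one piece of $B$. Merging each piece of $B$ with those of $B'$ that meet it
proves (i). For (ii), take $B=\Sigma(f)\cap X$. On the compact set of points of
$X$ at distance at least $\eta$ from $B$, the jet $j_xf$ stays at a positive
distance from $\Sigma$. Hence $\Sigma(h)\cap X$ lies in the $\eta$-neighborhood
of $B$ when $h$ is close enough to $f$.
\end{proof}

\begin{lemma}[Restoring regularity]\label{lem:reg}
Let $f$ be regular and let $\tilde f$ be an $\eps$-modification supported in an
open set $U\subset\RR^d\setminus\crit f$. There are regular
$\eps$-modifications supported in $U$ and arbitrarily $C^3$-close to
$\tilde f$.
\end{lemma}

\begin{proof}
Let $\beta\in C_c^\infty(U)$ be equal to $1$ on an open neighborhood $V$ of
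$\supp(\tilde f-f)$, and consider $\tilde f+\beta P$ for $P\in\PP_2$. For small
$P$, this is an $\eps$-modification. On $V\times\PP_2$, the map
$(x,P)\mapsto j_x(\tilde f+P)\in\PP_2$ is a submersion. By Sard's theorem, the
required transversality holds on $V$ for almost every $P$. On the compact set
$\supp\beta\setminus V$ it holds for $P=0$, because $\tilde f=f$ nearby, hence
also for small $P$. Elsewhere the function equals $f$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AdamsVF} J.~F. Adams, Vector fields on spheres,
\emph{Ann. of Math.} 75 (1962), 603--632.

\bibitem{AdamsJ1} J.~F. Adams, On the groups $J(X)$, I,
\emph{Topology} 2 (1963), 181--195.

\bibitem{AdamsJ2} J.~F. Adams, On the groups $J(X)$, II,
\emph{Topology} 3 (1965), 137--171.

\bibitem{AG} D.~\'Alvarez-Gavela, Refinements of the holonomic approximation
lemma, \emph{Algebr. Geom. Topol.} 18 (2018), 2265--2303.

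\bibitem{BS} M.~V. Basilevsky and A.~G. Shamov, The local definition of the
optimum ascent path on a multi-dimensional potential energy surface and its
practical application for the location of saddle points,
\emph{Chem. Phys.} 60 (1981), 347--358.

\bibitem{BBMS} P.~B\'egout, J.~Bolte, T.~Mariotti and F.~J. Silva, Gradient
extremals, talwegs, valleys, and directional alignment for generic gradient
descent, arXiv:2604.11213 (2026).

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy,
\emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BJ} K.~Bondensg{\aa}rd and F.~Jensen, Gradient extremal bifurcation
and turning points: an application to the H$_2$CO potential energy surface,
\emph{J. Chem. Phys.} 104 (1996), 8025--8031.

\bibitem{DK} D.~D'Acunto and K.~Kurdyka, Bounding the length of gradient
trajectories, \emph{Ann. Polon. Math.} 127 (2021), 13--50.

\bibitem{Damon} J.~Damon, Properties of ridges and cores for two-dimensional
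images, \emph{J. Math. Imaging Vision} 10 (1999), 163--174.

\bibitem{DH} E.~N. Dancer and P.~Hess, Stability of fixed points for
order-preserving discrete-time dynamical systems,
\emph{J. Reine Angew. Math.} 419 (1991), 125--139.

\bibitem{EM} Y.~Eliashberg and N.~Mishachev,
\emph{Introduction to the $h$-Principle}, Amer. Math. Soc., 2002.

\bibitem{FK} I.~Filippidis and K.~J. Kyriakopoulos, Roadmaps using gradient
extremal paths, \emph{IEEE Int. Conf. on Robotics and Automation}, 2013.

\bibitem{GVBK} A.~Georgiou, H.~Vandecasteele, J.~M. Bello-Rivas and
I.~Kevrekidis, Locating saddle points using gradient extremals on manifolds
adaptively revealed as point clouds, arXiv:2309.16920 (2023).

\bibitem{GG} M.~Golubitsky and V.~Guillemin,
\emph{Stable Mappings and Their Singularities}, Springer, 1973.

\bibitem{Gromov} M.~Gromov, \emph{Partial Differential Relations},
Springer, 1986.

\bibitem{HQ} M.~Hirsch and W.~Quapp, Reaction channels of the potential energy
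surface: application of Newton trajectories,
\emph{J. Mol. Struct. (Theochem)} 683 (2004), 1--13.

\bibitem{HNR} D.~K. Hoffman, R.~S. Nord and K.~Ruedenberg, Gradient extremals,
\emph{Theor. Chim. Acta} 69 (1986), 265--279.

\bibitem{LO} A.~Levitt and C.~Ortner, Convergence and cycling in walker-type
saddle search algorithms, \emph{SIAM J. Numer. Anal.} 55 (2017), 2204--2227.

\bibitem{MT} P.~Massot and M.~Theilli\`ere, Holonomic approximation through
convex integration, \emph{J. Geom. Anal.} 33 (2023).

\bibitem{QIH} W.~Quapp, O.~Imig and D.~Heidrich, Gradient extremals and their
relation to the minimum energy path, in \emph{The Reaction Path in Chemistry}
(D.~Heidrich, ed.), Kluwer, 1995, 137--160.

\bibitem{Rab} P.~H. Rabinowitz, Some global results for nonlinear eigenvalue
problems, \emph{J. Funct. Anal.} 7 (1971), 487--513.

\bibitem{Smale} S.~Smale, A convergent process of price adjustment and global
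Newton methods, \emph{J. Math. Econom.} 3 (1976), 107--120.

\bibitem{Smith} H.~L. Smith, \emph{Monotone Dynamical Systems},
Amer. Math. Soc., 1995.

\bibitem{SR} J.-Q. Sun and K.~Ruedenberg, Gradient extremals and steepest
descent lines on potential energy surfaces,
\emph{J. Chem. Phys.} 98 (1993), 9707--9714.

\end{thebibliography}
\end{document}
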